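# Reversing the Sampler: Recovering the Hidden Layers of Mixed Kronecker Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mixed Kronecker Product Graph Model (mKPGM) is sampled by growing graphs $G_\ell,\dots,G_K$ and discarding all but the last. We ask whether the discarded layers can be reconstructed from one output whose vertices have been shuffled. Fix a $b\times b$ seed with entries in $(0,1)$, row sums $r_i$, column sums $c_j$ and total $S>1$, and let $K\to\infty$ with $\ell\ge(\ln K)^3$. For almost every seed with $\sum_i r_i\ln r_i>0$ and $\sum_j c_j\ln c_j>0$, we give an almost linear time algorithm that finds $\ell$ and traces all but a vanishing fraction of the edges back through every layer. It does not need to know the seed. If either sum is negative and $\ell\le K-2$, no algorithm can do this. As an application, for almost every seed with $S>b$ and for $\ell\le K-(\ln K)^2$, a shuffled sample can be compressed in almost linear time to its entropy, which is an explicit constant number of bits per edge. The untied model with the same edge probabilities needs order $K$ bits per edge.**

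## I. Introduction

Kronecker models describe large networks with very few parameters. In the Kronecker Product Graph Model (KPGM) [2], edges are independent and their probabilities are the entries of a Kronecker power of a small seed. The mKPGM [3], [4] keeps these probabilities but makes the edges dependent, in order to reproduce the variability of network populations.

Moreno, Pfeiffer, Neville and Kirshner [1] gave a scalable sampler for the mKPGM. It draws a small KPGM graph and then builds each new layer from the edge list of the previous one. Every output edge therefore has one ancestor in each layer. We ask whether the output determines this history. With the original vertex numbers it plainly does, since ancestors are obtained by deleting digits. Observed networks do not come with these numbers, so we shuffle them.

To our knowledge this question has not been studied. The mKPGM has been fitted by simulating moments [5], which avoids the hidden layers. For the KPGM, which has no such layers, there are methods based on likelihood [2] and moments [6], and a spectral method for seeds that tend to a constant matrix [7]. Bottom-up recovery of a hierarchy has been analyzed for block models with a fixed number of communities and conditionally independent edges [8]. Here the edges are dependent, the depth can grow with the graph, and the smallest groups have only $b$ vertices.

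Our results are asymptotic and concern a fixed seed with entries in $(0,1)$. The positive results assume $\ell\ge(\ln K)^3$ and exclude a null set of seeds.

1. If $\sum r_i\ln r_i$ and $\sum c_j\ln c_j$ are positive, an almost linear time algorithm recovers $\ell$ and almost every edge of each layer that has a descendant in the output. For $\ell<K$ it also estimates the seed, up to the order of its rows and of its columns.
2. If either sum is negative, $S>1$ and $\ell\le K-2$, every correct reconstruction omits a constant fraction of the edges in expectation.
3. If $S>b$ and $\ell\le K-(\ln K)^2$, the recovered layers give an asymptotically optimal lossless code with a constant number of bits per edge.

The last result contrasts with work of Chierichetti et al. [13], who showed that many standard network models need logarithmically many bits per edge, although Web graphs compress to a few.

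Several ideas come from elsewhere. Finding siblings, estimating their parent and repeating is a standard strategy in phylogenetics [9]. The mKPGM adjacency matrix is a form of fractal percolation, and the sign of $\sum r_i\ln r_i$ already appears in the work of Dekking and Grimmett on its projections [10]. Our search for similar pairs uses known hashing methods [11], [12], and our code is an entropy-coded $k^2$-tree [14].

## II. Background

### A. Mixed Kronecker Product Graph Model

**Model:** Fix $b\ge2$ and a seed $\Theta=(\theta_{ij})\in(0,1)^{b\times b}$. A *node of level $k$* is a string $x\in[b]^k$. Its children are the strings $xi$, and they are *siblings* of one another. Nodes of level $K$ are called *vertices*. We write $x_{\le j}$ and $x_{>j}$ for prefixes and suffixes, and $\pi(x,y)=\prod_t\theta_{x_ty_t}$.

**Sampling:** Let $1\le\ell\le K$, and let $A_k$ be the adjacency matrix of the directed graph $G_k$ on $[b]^k$. The entries $A_\ell(x,y)$ are independent Bernoulli variables with means $\pi(x,y)$. For $\ell\le k<K$,
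$$A_{k+1}(xi,yj)=A_k(x,y)\,\xi_{xi,yj},$$
where the $\xi_{xi,yj}$ are independent Bernoulli variables with means $\theta_{ij}$. This is the distribution sampled by Algorithm 2 of [1], and $\ell=K$ gives the KPGM. The output $G_K$ has $N_v=b^K$ vertices and an edge set $\mathbf E$ of size $N_e$. An edge of $G_k$ *survives* if it has a descendant in $\mathbf E$.

**Notation:** Let $r_i=\sum_j\theta_{ij}$, $c_j=\sum_i\theta_{ij}$ and $S=\sum_{ij}\theta_{ij}$. Put
$$R(x)=\prod_t r_{x_t},\qquad C(y)=\prod_t c_{y_t},\qquad \Lambda_r=\sum_i r_i\ln r_i,\qquad \Lambda_c=\sum_j c_j\ln c_j .$$
Then $R$ and $C$ are expected out-degrees and in-degrees, and $G_k$ has $S^k$ edges on average. Let $\theta_*=\max\theta_{ij}$, $r_*=r_{i_*}=\max r_i$ and $c_*=c_{j_*}=\max c_j$.

### B. The reconstruction problem

**Input:** We observe $b$, $K$ and the graph $G_K$ after a uniformly random renaming of its vertices.

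**Output:** A *reconstruction* is a set $\mathbf E'\subseteq\mathbf E$ together with, for each $k\in[\ell,K]$, a partition of the tails of $\mathbf E'$ and a partition of its heads. It is *correct* if two tails, or two heads, are in the same part exactly when they have the same ancestor of level $k$.

Contracting the parts of a correct reconstruction gives the edges of $G_k$ that have a descendant in $\mathbf E'$. A node's roles as a tail and as a head are kept separate. For symmetric seeds we will also match these roles.

## III. Layer Recovery for mKPGM

We describe the *row run*, which groups vertices using their outgoing edges. The *column run* is the same algorithm applied to the reversed graph.

### A. Representation

The grouping of probabilities in [1] uses the fact that $\pi(x,y)$ does not depend on the order of the digit positions. Tying breaks this symmetry for pairs of edges.

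Let $d(x)$ be the out-degree of a node in its own layer. Let $d(x,x')$ count common out-neighbors, with $d(x,x)=d(x)$. Define
$$\cos(x,x')=\frac{d(x,x')}{\sqrt{d(x)d(x')}},\qquad \Gamma=\Theta\Theta^{T},\qquad M_{ii'}=\frac{\Gamma_{ii'}}{\sqrt{r_ir_{i'}}}\le\theta_*<1 .$$
For distinct $x,x'\in[b]^k$ whose longest common prefix has length $j$, put
$$Q(x,x')=\prod_{t=j+1}^{k}M_{x_tx'_t}\quad\text{if }j\ge\ell,\qquad Q(x,x')=0\quad\text{if }j<\ell .$$
We will show that $\cos(x,x')$ is close to $Q(x,x')$ when both degrees are large. For $k>\ell$, siblings are the pairs for which this product has exactly one factor.

We call $\Theta$ **separated** if both $\Theta$ and $\Theta^T$ satisfy the following conditions.

- **(S1)** The row sums are distinct, and none of the ratios $r_i/r_*$ with $i\ne i_*$ is a product of two or more such ratios.
- **(S2)** No off-diagonal entry of $M$ is a product of two or more entries of $M$ whose first factor is off-diagonal.

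Factors may repeat. For $b=2$, separation just means $r_1\ne r_2$ and $c_1\ne c_2$.

Almost every seed is separated, as is almost every symmetric seed. Indeed, (S1) excludes countably many nontrivial polynomial equations in the row sums. Scaling $\Theta$ by $\tau$ scales $M$ by $\tau$, so each identity excluded by (S2) holds for at most one scaling of a given seed.

The cosine can be measured directly only at level $K$. To reach earlier layers we merge vertices into clusters, and here there is an obstacle. If some $r_i<1$, a node of large degree can have many isolated descendants. Its cluster will be incomplete, and the missing part depends on the degree of the node. This biases comparisons between clusters. Discarding incomplete clusters does not help, because the loss then spreads to all their ancestors.

We therefore describe each node using only descendants whose degrees never fall below its own. These descendants have already been recovered. Moreover, their suffixes form essentially the same set for every node of the level. The missing descendants then multiply all similarities at that level by one common factor.

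### B. Algorithm

Let $D=\exp((\ln K)^2)$, let $\Delta$ be the largest out-degree, and put $\hat r=\Delta^{1/K}$. The *height* of a vertex cluster $X$ of level $k$ is
$$h(X)=\ln\max_{u\in X}d(u)-(K-k)\ln\hat r .$$
It estimates the logarithm of the degree of the hidden node. The algorithm keeps only clusters with $h(X)\ge\ln D$, which we call *active*.

For $u$ in an active cluster $X$ of level $k$, let $X_j(u)$ be its cluster of level $k+j$. Define
$$w_X(u)=\min\Big\{1,\ \min_{1\le j\le K-k}\big(h(X_j(u))-h(X)-1/K\big)_+\Big\},$$
with $w_X(u)=1$ when $k=K$. The *profile* $q_X$ and the *similarity* $\sigma$ are given by
$$f_X(v)=\sum_{u\in X}w_X(u)A_K(u,v),\qquad q_X=\frac{f_X}{\|f_X\|_1},\qquad \sigma(X,X')=\sum_v\sqrt{q_X(v)q_{X'}(v)} .$$

**Calibration:** Call a vertex $v$ *rare* if exactly $K$ vertices have out-degree within $\Delta/K$ of $d(v)$. We will see that the rare vertices form $b-1$ groups of nearly equal degree. Take a vertex of degree $\Delta$, and from each group take the vertex having the largest cosine with it.

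Name these $b$ vertices $v_i$ in order of decreasing degree. Set $\hat r_i=\hat r\,d(v_i)/\Delta$ and $\hat M_{ii'}=\cos(v_i,v_{i'})$ for $i\ne i'$, and let $\hat M_*=\max_{i\ne i'}\hat M_{ii'}$. Thus the row run names digits by the rank of their row sums. The column run uses column sums.

**Algorithm 1: Layer recovery, row run**

**Require:** the shuffled graph, $b$, $K$

1. Calibrate. Set $k=K$, and make $\{u\}$ active whenever $d(u)\ge D$.
2. Compute the profiles of the active clusters of level $k$.
3. Compute $\sigma$ for the candidate pairs defined in Section III-C. Let $\sigma_*$ be the largest value, or $0$ if there are none.
4. If $\sigma_*<K^{-2}$ or $k=1$, return $k$ and the active clusters of all levels.
5. Link a candidate pair if $|\sigma/\sigma_*-\hat M_{ii'}/\hat M_*|\le1/K$ for some $i\ne i'$.
6. Merge each connected component, including singletons, into a cluster of level $k-1$. Keep the active ones.
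7. Decrease $k$ by one and go to line 2.

A vertex is *placed* if it lies in an active cluster of the returned level. If $Y$ was merged into an active cluster $X$, its digit is the $i$ minimizing $|h(Y)-h(X)-\ln\hat r_i|$. We let $\mathbf E'$ consist of the edges whose tail is placed by the row run and whose head is placed by the column run.

### C. Complexity

To avoid comparing all pairs, we use the hash of Moulton and Jiang [11]. Draw independent standard exponential variables $e_v$, and send $X$ to the vertex minimizing $e_v/q_X(v)$.

A *round* concatenates $t=\lceil K/(\ln K)^{3/2}\rceil$ independent hashes. At each level we run $K^{3t+2}$ rounds, and two clusters form a *candidate pair* if they agree in some round. The number of rounds is $\exp(O(K/\sqrt{\ln K}))=N_v^{o(1)}$. The supports of the profiles at one level have total size at most $N_e$, so each hash is evaluated in $O(N_e)$ operations.

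### D. Analysis

The positive results use the following assumption, with $\Theta$ fixed and $K\to\infty$.

**(A)** $\Theta$ is separated, $\Lambda_r>0$, $\Lambda_c>0$, and $(\ln K)^3\le\ell\le K$.

Throughout, $\gamma$ denotes a positive constant that depends only on $\Theta$ and may change between occurrences. Proofs are deferred to the appendix.

**Theorem 1.** *Under (A), for large $K$, the following hold with probability at least $1-e^{-K^2/2}$.*

1. *Algorithm 1 returns $\ell$.*
2. *Each active cluster of level $k$ consists of descendants of one node of level $k$, and different clusters of that level belong to different nodes.*
3. *The last $K-\ell$ digits of every placed vertex are correct, with digits named by rank.*
4. *A vertex $u$ is placed whenever $d(u_{\le k})\ge2D$ for all $k\in[\ell,K]$.*

The same holds for the column run, so the reconstruction is correct with high probability. It is also almost complete.

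**Theorem 2.** *Under (A), for large $K$, $\mathbb E|\mathbf E\setminus\mathbf E'|\le e^{-\gamma\ell}S^K$. Uniformly in $k\in[\ell,K]$, the layer $G_k$ has $\Omega(S^k)$ surviving edges in expectation, of which only $o(S^k)$ have no descendant in $\mathbf E'$. If $\Theta$ is symmetric, then with probability $1-o(1)$, active row and column clusters of the same level intersect exactly when they belong to the same node.*

**Theorem 3.** *Under (A), with probability $1-o(1)$, Algorithm 1 uses $(N_v+N_e)N_v^{o(1)}$ real arithmetic operations.*

## IV. Estimation and Compression for mKPGM

### A. Representation

The *pattern* of a surviving edge $(x,y)$ of level less than $K$ is the nonempty set of pairs $(i,j)$ for which $(xi,yj)$ is a surviving edge. The surviving edges of $G_\ell$ and all the patterns determine $G_K$.

The probability $s_m$ that an edge survives for $m$ levels satisfies
$$s_0=1,\qquad s_{m+1}=1-\prod_{ij}(1-\theta_{ij}s_m).$$
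With $H_2$ the binary entropy in bits, define
$$\eta(\Theta)=\sum_{m\ge0}S^{-m-1}\Big[\sum_{ij}H_2(\theta_{ij}s_m)-H_2(s_{m+1})\Big].\tag{1}$$

### B. Algorithm

**Estimation:** Let $n_{ij}$ count the edges of $\mathbf E'$ whose tail has recovered last digit $i$ and whose head has recovered last digit $j$. Set $\hat\theta_{ij}=N_e^{1/K}n_{ij}/N_e$.

**Compression:** The *address* of a placed vertex is the index of its final cluster followed by its recovered digits. The code has four parts:

1. the returned level, and the row and column addresses of every vertex, with blanks for unplaced vertices;
2. a list of the edges in $\mathbf E\setminus\mathbf E'$;
3. a list of the recovered edges of the first layer;
4. the patterns of the recovered edges, arithmetic coded level by level using their empirical frequencies.

If the two runs return different levels, or a run fails to give distinct addresses, we store the adjacency matrix instead. The code is therefore always lossless. It requires $(N_v+N_e)K^{O(1)}$ additional operations when recovery succeeds.

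### C. Analysis

**Theorem 4.** *Assume (A) and $\ell<K$. Sort the rows of $\Theta$ by decreasing row sum and its columns by decreasing column sum. With probability $1-O(e^{-\gamma\ell})$, we have $\max_{ij}|\hat\theta_{ij}-\theta_{ij}|=O(e^{-\gamma\ell})$.*

**Theorem 5.** *Let $\Theta$ be separated with $S>b$, and let $(\ln K)^3\le\ell\le K-(\ln K)^2$. The code above has expected length $(\eta(\Theta)+o(1))S^K$. Every prefix-free lossless code for the shuffled graph has expected length at least $(\eta(\Theta)-o(1))S^K$, even if it knows $\Theta$ and $\ell$.*

For comparison, the entropy of the KPGM is at least
$$\sum_{u,v}\pi(u,v)\log_2\frac1{\pi(u,v)}=KS^{K-1}\sum_{ij}\theta_{ij}\log_2\frac1{\theta_{ij}} .\tag{2}$$
Shuffling does not decrease entropy, so the KPGM needs order $K$ bits per edge.

## V. Limits of Layer Recovery

The sign conditions in (A) are needed by every algorithm.

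**Theorem 6.** *Let $\Theta\in(0,1)^{b\times b}$ have $S>1$ and $\min(\Lambda_r,\Lambda_c)<0$, and let $1\le\ell\le K-2$. Any procedure whose reconstruction is correct with probability $1-o(1)$ satisfies $\mathbb E|\mathbf E\setminus\mathbf E'|\ge\gamma S^K$ for large $K$. This holds with unlimited running time and with $\Theta$ and $\ell$ known.*

The obstruction is a triple of vertices of degree one attached to the same vertex, exactly two of which are siblings. The shuffled graph carries no information about which two. We show that the expected number of such triples is of order $S^K$.

## VI. Numerical Examples

Table I evaluates our formulas on the three seeds used in [1]. These are asymptotic values, and we have not run experiments.

| Seed | $S$ | $\Lambda_r$ | $\Lambda_c$ | mKPGM bits per edge, (1) | KPGM lower bound per edge, (2) |
|---|---|---|---|---|---|
| $[.9\ .7;\ .5\ .1]$ | 2.20 | 0.45 | 0.29 | 2.28 | $0.60K$ |
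| Email ($b=3$) | 3.31 | 0.43 | 0.43 | 2.32 | $0.91K$ |
| GRQC ($b=3$) | 3.63 | 0.91 | 0.91 | 0.93 | $0.31K$ |

*Table I. Threshold quantities and code lengths, rounded.*

All three seeds have $S>b$ and are separated. Condition (S1) is immediate from their row and column sums. For each $3\times3$ seed, the entries $(1,2)$ and $(1,3)$ of $10^4\Gamma$ have a prime factor dividing no other upper-triangular entry and no $100r_i$. These primes are 1069 and 193 for Email, and 53 and 13 for GRQC. An identity excluded by (S2) would therefore contain its left side as a factor on the right. This is impossible because all entries of $M$ are below one.

## VII. Conclusions

For separated seeds and $(\ln K)^3\le\ell\le K-2$, the mKPGM sampler can be reversed on almost all edges when $\min(\Lambda_r,\Lambda_c)>0$. It cannot when this minimum is negative and $S>1$. Under the hypotheses of Theorem 5, reversing it gives optimal compression.

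We have not treated the boundary $\min(\Lambda_r,\Lambda_c)=0$, or recovery for smaller $\ell$ or nonseparated seeds. The algorithm recovers nodes of $G_\ell$ but not their first $\ell$ digits. Its cutoffs and number of hashing rounds were chosen for the proofs, and are not practical at the sizes generated in [1].

## Appendix

We take $K$ large and, except in the proof of Theorem 6, assume (A). In particular $r_*,c_*,S>1$.

The symbol $\varepsilon$ stands for any quantity of absolute value at most $D^{-\gamma}$, uniformly over nodes and levels. Such quantities remain of this form after taking square roots or multiplying by a fixed power of $K$. Note that $e^{-\gamma\ell}=\varepsilon$ and $\ln D=o(\ell)$.

For $s\in[b]^m$, define the ideal weight
$$\phi(s)=\min\Big\{1,\ \min_{1\le j\le m}\big(\ln R(s_{\le j})-1/K\big)_+\Big\},$$
with $\phi=1$ when $m=0$. For a node $x$ of level $k=K-m\ge\ell$, put
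$$F_x(v)=S^{-m}\sum_s\phi(s)A_K(xs,v).$$
Given $G_k$, the functions $w\mapsto F_x(yw)$, indexed by the edges $(x,y)$ of $G_k$, are independent copies of one random function $Z$ on $[b]^m$. For non-edges they vanish. Set
$$\alpha_m=\sum_w\mathbb EZ(w)=S^{-m}\sum_s\phi(s)R(s),\qquad \kappa_m=\sum_w\big(\mathbb E\sqrt{Z(w)}\big)^2 .$$

**Lemma 1.** *We have $\gamma\le\alpha_m\le1$ and $\gamma/K\le\kappa_m\le\alpha_m$.*

*Proof.* The upper bounds follow from $\sum_sR(s)=S^m$ and Jensen's inequality.

Let $T$ be the set of $w\in[b]^m$ with $C(w_{\le j})\ge1$ for all $j$. Then
$$\beta:=\sum_{w\in T}\mathbb EZ(w)=\mathbb E\big[\phi(s)\mathbf 1\{w\in T\}\big],$$
where on the right the pairs $(s_t,w_t)$ are independent with law $\theta_{ij}/S$. The walks $\ln R(s_{\le j})$ and $\ln C(w_{\le j})$ have positive drifts $\Lambda_r/S$ and $\Lambda_c/S$. By the strong law, there is a constant $B$ such that both stay above $-B$ forever with positive probability.

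Precede this event by a sufficiently long, fixed run of pairs $(i_*,j_*)$. Then $\ln R(s_{\le j})\ge\ln r_*$ and $\ln C(w_{\le j})\ge0$ for all $j\ge1$. Hence $\alpha_m\ge\beta\ge\gamma$.

Put $p(w)=C(w)/S^m$, a probability distribution. Splitting pairs $s,s'$ by the length of their common prefix gives, for $w\in T$,
$$\mathbb EZ(w)^2\le S^{-2m}\sum_{j=0}^mC(w_{\le j})C(w_{>j})^2\le(m+1)p(w)^2 .$$
Two applications of Hölder's inequality now give
$$\beta\le\sum_{w\in T}\big(\mathbb E\sqrt{Z(w)}\big)^{2/3}\big(\mathbb EZ(w)^2\big)^{1/3}\le(m+1)^{1/3}\kappa_m^{1/3}.$$
Thus $\kappa_m\ge\beta^3/(m+1)$. ∎

Write $\operatorname{dev}(n)=K^4(\sqrt n+1)$ and $\Gamma(x,x')=\prod_t\Gamma_{x_tx'_t}$.

**Lemma 2.** *With probability at least $1-e^{-K^2}$, all the following inequalities hold. At level $\ell$, for $x\ne x'$,*
$$|d(x)-R(x)|\le\operatorname{dev}(R(x)),\qquad d(x,x')\le\Gamma(x,x')+\operatorname{dev}(\Gamma(x,x')).\tag{3}$$
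*At levels $\ell\le k<K$, for $xi\ne x'i'$,*
$$|d(xi)-r_id(x)|\le\operatorname{dev}(d(x)),\qquad |d(xi,x'i')-\Gamma_{ii'}d(x,x')|\le\operatorname{dev}(d(x,x')).\tag{4}$$
*At levels $\ell\le k\le K$, for $x\ne x'$,*
$$\Big|\sum_v\sqrt{F_x(v)F_{x'}(v)}-\kappa_{K-k}\,d(x,x')\Big|\le\operatorname{dev}(d(x,x')).\tag{5}$$

*Proof.* We use Bernstein's inequality [15, Section 2.8]. If $U_1,\dots,U_n\ge0$ are independent and $\mathbb Ee^{U_i/B}\le2$, their sum deviates from its mean by more than $a$ with probability at most
$$2\exp\big(-c\min\{a^2/(nB^2),\,a/B\}\big),$$
where $c>0$ is absolute.

The counts in (3) are sums of independent Bernoulli variables, so Chernoff's bound applies. Given $G_k$, the counts in (4) are sums of $d(x)$ or $d(x,x')$ independent variables in $[0,b]$, with means $r_i$ or $\Gamma_{ii'}$.

Given $G_k$, the sum in (5) consists of $d(x,x')$ independent copies of $V=\sum_w\sqrt{Z(w)Z'(w)}$, where $Z'$ is an independent copy of $Z$. We have $\mathbb EV=\kappa_m$. We claim that $\mathbb Ee^{V/(4K)}\le2$.

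Fix $s$ with $\phi(s)>0$, so that $R_j:=R(s_{\le j})\ge1$ for all $j$. Let $n_j$ count the descendants of one edge that have row suffix $s_{\le j}$. Each offspring count at step $j$ is a sum of independent Bernoulli variables with total mean $r_{s_j}$. Since $e^a-1\le a(1+a)$ on $[0,1]$,
$$\mathbb E\big[e^{an_j/R_j}\mid n_{j-1}\big]\le e^{a(1+a)n_{j-1}/R_{j-1}}\qquad(0\le a\le1).$$
Starting from $1/(4K)$, the first $K$ iterates of $a\mapsto a(1+a)$ stay below $1/(2K)$. Thus $\mathbb E\exp(n_m/(4KR_m))\le2$.

The variable $\|Z\|_1$ is a combination of these variables $n_m/R_m$ with coefficients $\phi(s)R(s)/S^m$, whose sum is at most one. Also $V\le(\|Z\|_1+\|Z'\|_1)/2$. Convexity proves the claim.

Each inequality therefore fails with probability at most $2e^{-\gamma K^3}$, and there are $O(Kb^{2K})$ of them. ∎

Call the event of Lemma 2 $\mathcal G$.

**Lemma 3.** *On $\mathcal G$, the following hold for nodes of any level $k\in[\ell,K]$.*

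- *(a) $d(x)=R(x)+\varepsilon r_*^k$. In particular $\Delta=r_*^K(1+\varepsilon)$.*
- *(b) $d(xs)=d(x)R(s)(1+\varepsilon)$, provided that either $d(xs_{\le j})\ge\sqrt D$ for all $0\le j\le|s|$, or $d(x)R(s_{\le j})\ge2\sqrt D$ for all such $j$.*
- *(c) If $d(x)\ge2\sqrt D$ and $|s|=m$, then $d(xs)\le d(x)r_*^m(1+\varepsilon)$. For $s=i_*\cdots i_*$ we have $d(xs)=d(x)r_*^m(1+\varepsilon)$.*
- *(d) If $x\ne x'$ and $d(x),d(x')\ge D/2$, then $\cos(x,x')=Q(x,x')+\varepsilon$.*

*Proof.* (a) Let $e_k=\max_x|d(x)-R(x)|/r_*^k$. By (3), $e_\ell=\varepsilon$. While $e_k\le1$, (4) gives $e_{k+1}\le e_k+\operatorname{dev}(2r_*^k)/r_*^k$. Sum these bounds.

(b) For $n\ge\sqrt D$ we have $\operatorname{dev}(n)\le\delta n$, where $\delta=2K^4D^{-1/4}$. Apply (4) at most $K$ times. Under the second hypothesis, induction keeps all the degrees above $\sqrt D$.

(c) The map $n\mapsto r_*n+\operatorname{dev}(n)$ is increasing. Induction therefore gives $d(xs_{\le j})\le d(x)r_*^j(1+\delta)^j$. The last assertion follows from (b).

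(d) If $d(z),d(z')\ge\sqrt D$ and $zi\ne z'i'$, then (4) and $d(z,z')\le\sqrt{d(z)d(z')}$ give
$$\cos(zi,z'i')=M_{ii'}\cos(z,z')+O(\delta).\tag{6}$$
A child has at most $b$ times the degree of its parent. So the ancestors of $x$ and $x'$ within $L=\lfloor\ln D/(4\ln b)\rfloor$ levels have degree at least $\sqrt D$. Apply (6) to successive ancestors until one of three things happens.

- The ancestors coincide. Their cosine is one, and we obtain $Q(x,x')+O(L\delta)$.
- We reach distinct nodes $z,z'$ of level $\ell$. Then $Q(x,x')=0$. By (3), $R(z)\le2d(z)$ and $R(z')\le2d(z')$, so $\Gamma(z,z')\le2\theta_*^\ell\sqrt{d(z)d(z')}$. Using (3) again gives $\cos(z,z')=\varepsilon$.
- We have taken $L$ steps. Then $Q(x,x')$ and $\cos(x,x')$ are both at most $\theta_*^L+O(L\delta)=\varepsilon$. ∎

**Lemma 4.** *On $\mathcal G$, if $\ell<K$, calibration gives $\hat r_i=r_i+\varepsilon$ and $\hat M_{ii'}=M_{ii'}+\varepsilon$ for $i\ne i'$, with digits named by rank.*

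*Proof.* By Lemma 3(a), $d(v)/\Delta=R(v)/r_*^K+\varepsilon$ for every vertex. Let $p$ count the digits of $v$ that differ from $i_*$.

- If $p=0$, then $v$ is the unique vertex with degree near $\Delta$, and it is not rare.
- If $p=1$, then by (S1) its ratio $r_i/r_*$ is at positive distance from the other possible ratios. Here we use that only finitely many products exceed any given positive number. So the vertices of nearby degree are exactly the $K$ rearrangements of $v$.
- If $2\le p\le K-2$, then $v$ has at least $\binom K2>K$ rearrangements, all of nearby degree.
- If $p\ge K-1$, then $d(v)/\Delta=\varepsilon$, and there are more than $K$ such vertices.

Thus the rare vertices are those with $p=1$. Suppose the exceptional digit $i$ is in position $j$. By Lemma 3(d), the cosine with $i_*\cdots i_*$ is $M_{i_*i}M_{i_*i_*}^{K-j}+\varepsilon$ if $j>\ell$, and $\varepsilon$ otherwise. The maximum is at $j=K$. Calibration therefore selects $b$ siblings, and Lemma 3 gives the estimates. ∎

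**Lemma 5.** *Two profiles of similarity $\sigma$ receive the same hash with probability between $\sigma^2/4$ and $\sigma$.*

*Proof.* By [11, Theorem II.1], the probability for profiles $q,q'$ is
$$\sum_{v:\,q(v)q'(v)>0}\Big(\sum_{v'}\max\Big\{\frac{q(v')}{q(v)},\frac{q'(v')}{q'(v)}\Big\}\Big)^{-1}.$$
Each term lies between $\frac12\min\{q(v),q'(v)\}$ and $\min\{q(v),q'(v)\}$. The sum of these minima is at most $\sigma$. By Cauchy–Schwarz it is at least $\sigma^2/2$. ∎

**Proof Theorem 1:** Work on $\mathcal G$, and first suppose that all pairs are candidates. We prove the following by downward induction on $k\ge\ell$.

- **(I1)** Each active cluster $X$ belongs to one node $x$ of level $k$, and different clusters belong to different nodes.
- **(I2)** For such a cluster, $d(x)\ge De^{-1/(4K)}$, and $X$ contains the vertex $xi_*\cdots i_*$.
- **(I3)** Every node with $d(x)\ge De^{1/(4K)}$ has an active cluster.
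- **(I4)** If $k<K$, an active cluster is the union of all active clusters of the children of its node.

These statements contain no error terms, so errors do not accumulate in the induction. They hold at level $K$. Assume them at all levels from $k$ to $K$, and put $m=K-k$.

*Step 1: heights.* By (I2) and Lemma 3(a),(c), every active cluster at these levels satisfies
$$h(X)=\ln d(x)+\varepsilon.\tag{7}$$

*Step 2: profiles.* Let $X$ be active at level $k$. If $xs\in X$, all the intermediate clusters are active. Then Lemma 3(b) and (7) give
$$d(xs)=d(x)R(s)(1+\varepsilon),\qquad w_X(xs)=\phi(s)+\varepsilon .$$
Conversely, suppose $\phi(s)>0$. For $j\ge1$, Lemma 3(b) gives
$$d(xs_{\le j})\ge d(x)e^{1/K}(1-|\varepsilon|)\ge De^{1/(4K)} .$$
By (I3) and (I4), $xs\in X$. So every vertex of positive ideal weight has been recovered.

Since $\sum_sR(s)=S^m$, it follows that
$$\|S^{-m}f_X-F_x\|_1=\varepsilon d(x),\qquad \|F_x\|_1=\alpha_md(x)(1+\varepsilon).$$
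By Lemma 1, $\|q_X-F_x/(\alpha_md(x))\|_1=\varepsilon$.

*Step 3: similarities.* Nonnegative vectors satisfy $\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1$. Combining this with Step 2, Cauchy–Schwarz, (5) and Lemma 3(d), we get
$$\sigma(X,X')=\lambda_mQ(x,x')+\varepsilon,\qquad \lambda_m=\kappa_m/\alpha_m\in[\gamma/K,\,1].\tag{8}$$

*Step 4: links.* If $k=\ell$, then $Q=0$ for all pairs, and the algorithm stops.

Let $k>\ell$, and put $M_*=\max_{i\ne i'}M_{ii'}$. By Lemma 3(a) and (I3), all children of the node $i_*\cdots i_*$ of level $k-1$ have active clusters. Since $Q\le M_*$ always, $\sigma_*=\lambda_mM_*+\varepsilon>K^{-2}$. Hence the algorithm continues, and
$$\sigma(X,X')/\sigma_*=Q(x,x')/M_*+\varepsilon .$$
Only finitely many products of entries of $M$ exceed a given positive number. By (S2), the values of $Q$ on nonsiblings are therefore bounded away from the off-diagonal entries of $M$. With Lemma 4, line 5 links exactly the sibling pairs. This proves (I1) and (I4) at level $k-1$.

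*Step 5: the new active clusters.* Let $X$ be a newly merged cluster, belonging to a node $x$. Then $d(x)\ge D/(2b)$, so Lemma 3(c) gives $h(X)\le\ln d(x)+\varepsilon$. If $X$ is active, it follows that $d(x)\ge De^{-1/(4K)}$.

Now let $x$ be any node of level $k-1$ with $d(x)\ge De^{-1/(4K)}$. Since $r_*>1$, its child $xi_*$ satisfies the hypothesis of (I3). So a cluster is formed for $x$, and it contains $xi_*\cdots i_*$. By Lemma 3(c), this cluster satisfies (7). These facts prove (I2) and (I3), completing the induction.

Assertions 1 and 2 of the theorem follow. Assertion 4 follows from (I3) and (I4). If $Y$ is the cluster of $xi$ inside an active cluster $X$, then $h(Y)-h(X)=\ln r_i+\varepsilon$. Together with Lemma 4 and (S1), this gives assertion 3.

Finally, restricting to candidate pairs changes nothing as long as all sibling pairs at levels above $\ell$ are candidates. By (8) and Lemma 5, such a pair agrees on one hash with probability at least $K^{-3}$. It is missed with probability at most
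$$(1-K^{-3t})^{K^{3t+2}}\le e^{-K^2}.$$
A union bound over at most $Kb^{2K}$ pairs finishes the proof. ∎

**Proof Theorem 2:** Call an edge $(u,v)$ *good* if $R(u_{\le k})\ge4D$ and $C(v_{\le k})\ge4D$ for all $k\in[\ell,K]$. By (3), Lemma 3(b) and Theorem 1, applied to both runs, all good edges belong to $\mathbf E'$ outside an event of probability $O(e^{-K^2/2})$.

Under the distribution $\pi(u,v)/S^K$, the digits of $u$ are independent with law $r_i/S$. Since $\Lambda_r>0$, there is $a>0$ with $\rho=\sum_ir_i^{1-a}/S<1$. By Markov's inequality, the condition on $u$ fails with probability at most
$$(4D)^a\sum_{k\ge\ell}\rho^k\le e^{-\gamma\ell}.$$
The same argument applies to $v$. The exceptional event contributes $O(b^{2K}e^{-K^2/2})$ to the expectation. This proves the first claim.

Let $Y_m$ count the descendants of one edge after $m$ levels. This is a Galton–Watson process with bounded offspring and mean $S>1$. It survives with positive probability, and $Y_m/S^m$ has a positive limit almost surely on survival [16]. So $G_k$ has $\Omega(S^k)$ surviving edges in expectation. Also, $\inf\{Y_m/S^m:Y_m>0\}>0$ almost surely, and hence
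$$\psi(\delta):=\sup_m\mathbb P(0<Y_m<\delta S^m)\to0\quad\text{as }\delta\to0 .$$

Consider a surviving edge of $G_k$ with no descendant in $\mathbf E'$. Either it has fewer than $\delta S^{K-k}$ descendants in $\mathbf E$, or it accounts for at least that many edges of $\mathbf E\setminus\mathbf E'$. The expected number of such edges is thus at most
$$S^k\big(\psi(\delta)+e^{-\gamma\ell}/\delta\big).$$
Take $\delta=e^{-\gamma\ell/2}$.

For symmetric $\Theta$ we have $i_*=j_*$. By (I2), active row and column clusters of the same node $x$ both contain $xi_*\cdots i_*$. Clusters of different nodes of one level are disjoint. ∎

**Proof Theorem 3:** Fix a sample in $\mathcal G$ and consider the clusters obtained by examining all pairs. By the proof of Theorem 1, the hashed algorithm produces these same clusters with probability $1-o(1)$.

Fix a cluster of level $k$. At most $b^p$ other clusters have nodes sharing a prefix of length exactly $k-p$ with its node. By (8), their similarities to it are at most $\theta_*^p+\delta$, where $\delta=D^{-\gamma}$. Separate the cases $\theta_*^p\ge\sqrt\delta$ and $\theta_*^p<\sqrt\delta$. By Lemma 5, the expected number of clusters agreeing with it in one round is at most
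$$2\sum_{p\ge1}(b\theta_*^t)^p+b^K(2\sqrt\delta)^t=o(1),$$
because $t\to\infty$ and $t\ln D\ge K\sqrt{\ln K}$.

Up to a polynomial factor in $K$, evaluating a similarity costs the sum of the two support sizes. So one round has expected cost $K^{O(1)}N_e$. Calibration, profiles and merging cost $K^{O(1)}(N_v+N_e)$. Sum over the levels and the $N_v^{o(1)}$ rounds, and apply Markov's inequality. ∎

**Proof Theorem 4:** Let $N_k$ count the edges of $G_k$. We have $\operatorname{Var}N_\ell\le S^\ell$ and $\operatorname{Var}(N_{k+1}\mid G_k)\le SN_k$. Therefore
$$\operatorname{Var}(N_k/S^k)\le\sum_{j=\ell}^kS^{-j}.\tag{9}$$
Given $G_{K-1}$, the number of edges with last digits $(i,j)$ is binomial with parameters $N_{K-1}$ and $\theta_{ij}$. When Theorem 1 holds for both runs, this number differs from $n_{ij}$ by at most $|\mathbf E\setminus\mathbf E'|$.

Apply Chebyshev's inequality to these counts, and Markov's inequality to the bound in Theorem 2. With the stated probability,
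$$N_e=S^K(1+O(e^{-\gamma\ell})),\qquad n_{ij}=S^{K-1}\big(\theta_{ij}+O(e^{-\gamma\ell})\big).$$
Substitute these into the definition of $\hat\theta_{ij}$. ∎

**Proof Theorem 5:** By convexity, $\Lambda_r,\Lambda_c\ge S\ln(S/b)>0$, so (A) holds.

Let $m=K-k-1$. Given the layers up to $G_k$, the descendants of different edges of $G_k$ evolve independently. Consequently, given the surviving edges up to level $k$, the patterns at level $k$ are independent with a common law $\mu_m$. This is the law of independent Bernoulli variables with means $\theta_{ij}s_m$, conditioned not to be all zero. Its entropy satisfies
$$s_{m+1}H(\mu_m)=\sum_{ij}H_2(\theta_{ij}s_m)-H_2(s_{m+1}).$$
There are $S^ks_{m+1}$ surviving edges at level $k$ on average. Let $I$ be the sum of $-\log_2\mu_m(\text{pattern})$ over all patterns at all levels. Since $K-\ell\to\infty$, we obtain $\mathbb EI=(\eta(\Theta)+o(1))S^K$.

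*Lower bound.* The unshuffled graph determines all surviving edges. By the chain rule, its entropy is at least $\mathbb EI$. Shuffling does not decrease entropy, as one sees by conditioning on the permutation. The expected length of a prefix-free code is at least the entropy.

*Upper bound.* The event that recovery fails contributes at most $b^{O(K)}e^{-K^2/2}$. Otherwise, the first three parts of the code have expected total length
$$O\big(Kb^K+Ke^{-\gamma\ell}S^K+KS^\ell\big)=o(S^K).$$
At each level, the fourth part costs the total empirical entropy of the recovered patterns plus $O(K)$ bits. This entropy is at most their total log loss under $\mu_m$.

A recovered pattern differs from the true one only at an ancestor of an edge in $\mathbf E\setminus\mathbf E'$. Every nonempty pattern has $\mu_m$-probability at least $\gamma$, because $\inf_ms_m>0$ and $0<\theta_{ij}<1$. So the fourth part has length at most
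$$I+O\big(K|\mathbf E\setminus\mathbf E'|+K^2\big).$$
Theorem 2 completes the proof. ∎

**Proof Theorem 6:** By reversing edges, we may assume $\Lambda_c<0$. For $x,y\in[b]^{K-2}$ with $x_1\ne y_1$, put
$$u=x11,\qquad v_1=y11,\qquad v_2=y12,\qquad v_3=y21 .$$
Let $\mathcal A$ be the event that all three edges $(u,v_a)$ are present. Its probability is $\theta_{11}^3\theta_{12}^2\,\pi(x,y)$. Call $\{v_1,v_2,v_3\}$ a *pendant triple* if, in addition, these vertices meet no other edge. Distinct pendant triples are disjoint.

Conditioning on $\mathcal A$ sets certain Bernoulli variables of the model to one and leaves the others independent. Let $p_e$ be the conditional probability of another possible edge $e$ meeting the triple. Its last Bernoulli variable is not conditioned, so $p_e\le\theta_*$.

For edges $(u',v_a)$, split according to the length $j$ of the common prefix of $u'$ and $u$. The terms with $j<\ell$ sum to at most $C(v_a)$. Those with a given $j\ge\ell$ sum to at most $C((v_a)_{>j})$. Edges leaving $v_a$ involve no conditioned variable, since $x_1\ne y_1$, and their probabilities sum to $R(v_a)$. Thus
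$$\sum_ep_e=O\Big(R(y)+\sum_{j=0}^{K-2}C(y_{>j})\Big).\tag{10}$$

Under the distribution $\pi(x,y)/S^{K-2}$, the digits of $y$ are independent with law $c_j/S$. Since $\Lambda_c<0$, the sum over $j$ in (10) is distributed as a partial sum of an almost surely convergent series. Gibbs' inequality gives $\sum_jc_j\ln r_j\le\Lambda_c<0$, so $R(y)\to0$ in probability. The event $x_1\ne y_1$ has fixed positive probability. Hence there is a constant $B$ such that the admissible pairs $(x,y)$ with $\sum_ep_e\le B$ have total mass at least $\gamma$.

Harris' inequality [17] says that decreasing events of independent variables are positively correlated. For these pairs it gives
$$\mathbb P(\text{no other edge}\mid\mathcal A)\ge\prod_e(1-p_e)\ge e^{-B/(1-\theta_*)} .$$
The number $T$ of pendant triples therefore satisfies $\mathbb ET\ge\gamma S^K$.

Let $T'$ count the pendant triples whose three edges lie in $\mathbf E'$ and whose heads are partitioned correctly at level $K-1$. Fix the unshuffled graph and one such triple. The six ways of permuting its three names are equally likely and give the same observed graph. Any output identifies the sibling pair correctly for at most two of them. Thus $\mathbb ET'\le\mathbb ET/3$.

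When the reconstruction is correct, $|\mathbf E\setminus\mathbf E'|\ge T-T'$. The bound (9) holds for every $\ell$, and since $S>1$ it gives $\mathbb EN_e^2=O(S^{2K})$. As $T\le N_e$, Cauchy–Schwarz shows that incorrect reconstructions contribute $o(S^K)$ to $\mathbb ET$. We conclude that
$$\mathbb E|\mathbf E\setminus\mathbf E'|\ge\tfrac23\,\mathbb ET-o(S^K)\ge\gamma S^K .\qquad∎$$
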